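# Split the Data, Not the Failure Probability: Composing Model Cascades Without a Union Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Model cascades lower the cost of LLM-powered data processing by letting a cheap model answer some of the records, while guaranteeing a quality target with probability $1-\delta$. When a cascade is calibrated separately on $r$ parts of a dataset, such as predicted classes or worker partitions, existing systems give each part failure probability $\delta/r$. We ask whether this split is needed, and show that the answer depends on the statistical test and on the quality metric. For accuracy and recall targets, a betting test with a fixed stake needs no split. If $\delta\le1/9$ and every part runs at level $\delta$, the combined output meets the target with probability at least $1-\delta$, for every dataset and every $r$. For binomial tests, the same holds exactly when $\delta\le0.2846\ldots$. Both results follow from a sharp inequality for sums of independent random variables whose hazard rates never fall by more than a given factor. In contrast, a split of order $\delta/r$ is necessary for the shrinking bets of the BARGAIN cascade when its sample size is unrestricted. For precision targets, no algorithm run independently on the parts can avoid the cost of the split.

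## 1 Introduction

Data systems often run an LLM over every record of a large dataset. A company might, for instance, want each of its support tickets assigned to one of 100 categories. A *model cascade* reduces the cost by using a cheap *proxy* model on records whose confidence score exceeds a threshold, and an expensive *oracle* on the rest. The user specifies a target $T$, such as 90% agreement with the oracle, and a failure probability $\delta$. The system labels a sample to find a threshold that meets the target.

Calibration is frequently done in parts. BARGAIN$_A$-M, by Zeighami, Shankar and Parameswaran [1], finds a threshold for each predicted class, since the proxy may be more reliable on some classes than on others. Liskowski and Schmaus [2] calibrate separately on each worker of a parallel SQL engine. With $r$ parts, both run each part at level $\delta/r$ and apply a union bound.

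This has a cost. In our example, take $T=0.9$ and $\delta=0.1$. Certifying a large class on which the proxy is perfect takes 22 labels at level $\delta$, and 66 labels at level $\delta/100$. The extra labels ensure that all classes meet the target simultaneously, although the user asked only about the dataset as a whole.

Suppose we drop the split. Up to about ten of the 100 classes may now miss the target. However, they tend to miss it narrowly, while the others tend to pass with room to spare. Does the spare room cover the misses, whatever the sizes and contents of the classes? In this paper, we answer this question for accuracy target (AT), recall target (RT) and precision target (PT) queries. Table 1 summarizes the results.

| Query | Test | Level per part |
|---|---|---|
| AT, RT | Binomial | $\delta$, if and only if $\delta\le0.2846\ldots$ |
| AT, RT | Betting with a fixed stake | $\delta$, if $\delta\le1/9$ |
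| AT | Bets of [1], unrestricted sample size | order $\delta/r$ is necessary |
| PT | Any | $\Omega(\log r)$ labels per part are necessary |

*Table 1: What an overall failure probability of $\delta$ requires.*

**Overview.** We track the entire distribution of the amount by which a part misses its target. For a betting test with a fixed stake, we bound its tail by two exponential pieces whose rates differ by a factor of 2. We then show that tail bounds of this shape are preserved by independent sums exactly when $\delta\le1/9$. This range includes the default $\delta=0.1$ of [1].

**Contributions.**

- For every $\kappa\ge1$, we find the exact level $\delta_\kappa$ up to which two-piece tail bounds with rate ratio $\kappa$ are preserved by independent sums (Theorem 3.1).
- We remove the union bound from AT and RT queries, with no communication between parts and no assumption on the proxy (Theorem 3.5).
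- We extend the guarantee to confidence bounds, filter pipelines and unbounded streams (Sec. 3.5).
- We show that the split cannot be removed for BARGAIN's own bets, or for PT queries (Theorems 4.1 and 4.2).

Sec. 2 gives background, Secs. 3 and 4 present the positive and negative results, Sec. 5 discusses parameters, and Sec. 6 reviews related work. Proofs are in Appx. A.

## 2 Background

### 2.1 Problem Definition

**Setup.** A fixed dataset $D$ is partitioned into $D_1,\dots,D_r$ before any labels are seen. For a threshold $\rho$, let $D_j^\rho$ be the records of $D_j$ with proxy score above $\rho$. The target is $T\in[1/2,1)$. We write $\epsilon=1-T$ and $L=\ln(1/\delta)$. All probabilities are over the algorithm's sampling.

**Loss and Load.** In an AT query, the proxy answers on $D_j^\rho$ and the oracle answers elsewhere. The *loss* $x_j(\rho)$ is the number of proxy errors in $D_j^\rho$ divided by $|D_j|$, and the *weight* of the part is $w_j=|D_j|/|D|$.

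In an RT query, the records of $D_j^\rho$ are returned as positive. The loss is the fraction of the positives of $D_j$ that are left out. The weight is the part's share of all positives, which the algorithm does not know. Parts of weight zero are ignored.

In both cases we call $z_j(\rho)=x_j(\rho)/\epsilon$ the *load*. Thresholds $\hat\rho_1,\dots,\hat\rho_r$ meet the target on $D$ whenever
$$\sum_j w_j\,\big(z_j(\hat\rho_j)-1\big)\le0. \tag{1}$$
Using the oracle's answers on the sampled records can only help. We defer PT queries to Sec. 4.2.

### 2.2 Model Cascade Framework

As in [1], each part scans a fixed list of candidate thresholds and applies a test to each. It stops at the first candidate that is not accepted and returns the previous one. If the first candidate is not accepted, it returns a fallback with loss zero: use the oracle everywhere (AT), or return every record (RT).

Each candidate has its own sequence of draws, defined whether or not the scan reaches it. The sequences within a part may depend on one another, so samples can be reused. The scan may abandon a candidate at any time, for example when its budget runs out. The *acceptance probability* of a candidate refers to its test when it is never abandoned. Different parts use independent randomness.

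### 2.3 Statistical Tools

We use Ville's inequality: a nonnegative supermartingale that starts at 1 ever reaches $1/\beta$ with probability at most $\beta$. The *hazard rate* of a random variable with density $f$ and tail $\bar F(y)=\mathbb P(Y>y)$ is $f/\bar F=-(\ln\bar F)'$. Throughout, $E$ and $E'$ are independent exponential variables of mean 1.

## 3 Composition for AT and RT Queries

### 3.1 Warm-up: The Zero-Error Rule

Consider an RT query with two parts of equal weight and distinct proxy scores. Each part samples $k=\lceil L/\ln(1/T)\rceil$ positives and returns the largest threshold that keeps all of them. This rule has level $\delta$, because $T^k\le\delta$.

As the parts grow, the loss of each tends to the minimum of $k$ uniform variables. If we then let $T\to1$, the two loads tend to $E/L$ and $E'/L$. The overall failure probability therefore tends to
$$\mathbb P(E+E'>2L)=(1+2L)\,\delta^2. \tag{2}$$
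At $\delta=0.1$ this is $0.056$, where the union bound gives $0.2$. In general, (2) is at most $\delta$ exactly when $\delta\le0.2846\ldots$. Next we handle arbitrary weights, any number of parts, and sequential tests.

### 3.2 A Tail Bound That Survives Addition

For $\kappa\ge1$ and $\delta\in(0,1)$, define
$$\Phi(y)=\begin{cases}\delta e^{-y}, & y\ge0,\\ \min\{1,\ \delta e^{-\kappa y}\}, & y<0.\end{cases}$$
A random variable $Y\in[-\infty,\infty)$ is *$(\kappa,\delta)$-regular* if there is a *scale* $a>0$ with $\mathbb P(Y>y)\le\Phi(y/a)$ for all real $y$.

Think of $Y$ as a load minus 1. The bound at $y=0$ is the usual guarantee. The bound for $y>0$ says that misses are small, and the bound for $y<0$ says that passes leave room. The parameter $\kappa$ limits how different these two scales can be.

Let $\delta_\kappa$ be the unique solution in $(0,1)$ of
$$\frac{\kappa\,(\delta^{1/\kappa}-\delta)}{(\kappa-1)(1-\delta)}=\frac12, \tag{3}$$
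where the left side is read as $\delta L/(1-\delta)$ when $\kappa=1$. For example,
$$\delta_1=0.2846\ldots,\qquad \delta_2=\tfrac19,\qquad \delta_3=\Big(\tfrac{\sqrt3-1}{2}\Big)^3=0.0490\ldots$$

**Theorem 3.1.** *If $\delta\le\delta_\kappa$, every finite sum of independent $(\kappa,\delta)$-regular variables is $(\kappa,\delta)$-regular, and hence is positive with probability at most $\delta$. In place of independence, it suffices that each variable is regular conditionally on its predecessors, with a non-random scale.*

*If $\delta>\delta_\kappa$, there are two i.i.d. $(\kappa,\delta)$-regular variables whose sum is positive with probability greater than $\delta$.*

**Discussion.** Suppose $X$ has a hazard rate with $h(x)\le\kappa h(x')$ for all $x<x'$, and let $\mathbb P(X>q)=\delta$. Integrating $h$ from $q$ shows that $X-q$ is regular with scale $1/\inf_{x>q}h(x)$. So for independent variables of this kind, the upper $\delta$-quantile of the sum is at most the sum of the upper $\delta$-quantiles whenever $\delta\le\delta_\kappa$. The counterexample in the theorem has such a hazard rate, so this range is exact.

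### 3.3 Estimation

Call a test *$(\kappa,\delta)$-regular* if there is an $a>0$ with $\Phi(-1/a)=1$ such that every candidate of load $z$ has acceptance probability at most $\Phi((z-1)/a)$. We give two families of regular tests.

**Binomial Tests.** Draw $k$ records with replacement, from the whole part (AT) or from its positives (RT). Call a draw *bad* if it contributes to the loss. In an AT query, draws outside $D_j^\rho$ are never bad and need no oracle call. Accept if at most $c$ draws are bad, where $\mathbb P(\mathrm{Bin}(k,\epsilon)\le c)\le\delta$. All candidates of a part use the same $k$ and $c$.

**Lemma 3.2.** *The binomial test is $(1,\delta)$-regular.*

**Betting Tests.** BARGAIN uses the betting tests of Waudby-Smith and Ramdas [3], which stop early on easy candidates. Let $Z_i$ indicate that the $i$-th draw is bad. The test accepts once the wealth
$$K_t=\prod_{i\le t}\Big(1+\nu_i s_i\,\frac{\epsilon_i-Z_i}{1-\epsilon_i}\Big) \tag{4}$$
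reaches $1/\delta$. The *stake* $s_i\in(0,1]$ may depend on the earlier draws in the candidate's own sequence. The *tolerance* $\epsilon_i$ and the multiplier $\nu_i$ depend on the sampling scheme. Let $B=\epsilon|D_j|$ and $N=|D_j^\rho|$, and let $e_i$ be the number of bad draws before draw $i$.

| Query | Draws | $\epsilon_i$ | $\nu_i$ |
|---|---|---|---|
| RT | positives of $D_j$, with replacement | $\epsilon$ | $1$ |
| AT | $D_j^\rho$, with replacement | $\min\{\frac12,\frac BN\}$ | $1$ |
| AT | $D_j^\rho$, without replacement | $\min\{\frac12,\frac{B-e_i}{N-i+1}\}$ | $\frac{B}{B-e_i}$ |

In the last row, the test gives up if $B-e_i<s_iB$, so that $0<\nu_is_i\le1$ throughout. Apart from the cap at $1/2$, the tolerances are those of [1]. In all three rows, a candidate of load $z$ satisfies
$$\mathbb P(Z_i=1\mid\text{earlier draws})\ \ge\ \epsilon_i\big(1+\nu_i(z-1)\big). \tag{5}$$
For the last row, this holds because the left side is $(zB-e_i)/(N-i+1)$, while $1+\nu_i(z-1)=(zB-e_i)/(B-e_i)$.

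**Lemma 3.3.** *Suppose (5) holds, $\epsilon_i\le1/2$, and all stakes lie in $[s_-,s_+]\subset(0,1]$. Then the betting test is $(\kappa,\delta)$-regular with $\kappa=2s_+/s_-$ and $a=s_+/L$. In particular, a fixed stake gives $\kappa=2$.*

### 3.4 Algorithm and Guarantees

**Threshold Selection.** Regularity passes from the test to the threshold that the scan returns.

**Lemma 3.4.** *If part $j$ uses a $(\kappa,\delta)$-regular test, then $z_j(\hat\rho_j)-1$ is $(\kappa,\delta)$-regular with the same scale.*

**Final Algorithm.** Each part runs the following on its own.

1. Choose a stake $s\in(0,1]$.
2. For each candidate in order, sample until (4), with $s_i=s$, reaches $1/\delta$, or until the candidate is abandoned.
3. Stop at the first candidate not accepted. Return the last accepted candidate, or the fallback if there is none.

Applying Theorem 3.1 to the sum in (1), with Lemmas 3.2–3.4, proves our main result.

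**Theorem 3.5.** *Consider an AT or RT query on any dataset, divided into any number of parts. Run every part at level $\delta$. The combined output meets the target with probability at least $1-\delta$ in each of the following cases.*

1. *Every part uses a binomial test, and $\delta\le\delta_1$.*
2. *Every part uses a betting test with a fixed stake, and $\delta\le1/9$.*
3. *Every part uses a betting test with $2s_+/s_-\le\kappa$, and $\delta\le\delta_\kappa$.*

*Parts may differ in their stakes, sample sizes and candidates. By (2), the range in the first case cannot be enlarged.*

**Benefits.** A part needs to know neither $r$ nor its weight. The proof applies to any fixed weights, so the same run also has a $1-\delta$ guarantee for macro-averaged quality, or for any other fixed mix of classes.

To quantify the savings, consider sampling with replacement at tolerance $\epsilon'$, and a candidate whose draws are bad with probability $p=(1-s)\epsilon'$. Then (4) is Wald's likelihood ratio [4]. By Wald's identity, the expected number of draws before acceptance is at most
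$$\frac{\ln(1/\delta)+\ln(1/(1-\epsilon'))}{\mathrm{KL}(p\,\|\,\epsilon')}.$$
By Wald's lower bound, any test of level $\delta/r$ that accepts this candidate almost surely needs at least $\ln(r/\delta)/\mathrm{KL}(p\,\|\,\epsilon')$ draws in expectation.

What we give up is the simultaneous statement about all parts. Each individual part still meets the target with probability at least $1-\delta$.

### 3.5 Extensions

**Pipelines.** Suppose records pass through a chain of proxy filters. Filter $j$ is calibrated with a fixed stake and recall target $1-\epsilon^{(j)}$, on a fresh sample of the positives that reach it. The fraction of positives lost overall is at most the sum of the filters' losses. By the conditional form of Theorem 3.1, running every filter at level $\delta\le1/9$ gives recall at least $1-\sum_j\epsilon^{(j)}$ with probability at least $1-\delta$.

**Confidence Bounds.** Zeighami et al. also study the largest target that a sample can certify. With fixed stakes, these bounds can be averaged without correction. Say that a population *certifies* $\epsilon'\in(0,1/2]$ once the wealth (4), with $\epsilon_i=\epsilon'$ and $\nu_i=1$, has reached $1/\delta$.

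**Proposition 3.6.** *Sample $r$ populations independently and with replacement, each with its own fixed stake. Let their error rates be $x_j$, let $w_j\ge0$, and let $\delta\le1/9$. With probability at least $1-\delta$, we have $\sum_jw_jx_j\le\sum_jw_j\epsilon'_j$ for all $\epsilon'_1,\dots,\epsilon'_r$ that the respective populations ever certify.*

**Streams and Dependent Parts.** A constant-factor reduction in the level covers two more settings.

**Proposition 3.7.** *Let $Y_1,Y_2,\dots$ be $(\kappa,\alpha)$-regular.*

*(a) If they are independent with a common scale, and*
$$\frac\alpha\delta+\frac{\kappa\,(\alpha^{(1-\delta)/\kappa}-\alpha)}{\kappa-1+\delta}\le1,$$
*then the probability that any partial sum is ever positive is at most $\delta$.*

*(b) Under arbitrary dependence, $\mathbb P(Y_1+\dots+Y_r>0)\le(\kappa+e-1)\alpha$.*

Part (a) applies to an AT query on an endless stream of equal-sized batches, all using the same fixed stake. Running every batch at level $\alpha=0.059$ keeps the cumulative accuracy at or above $T$ after every batch, forever, with probability at least $0.9$.

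## 4 When the Split Is Necessary

### 4.1 Shrinking Bets

At a candidate with tolerance $\epsilon_\rho=B/N$, BARGAIN's with-replacement test at level $\alpha$ multiplies its wealth by $1+\lambda_i(\epsilon_\rho-Z_i)$, where
$$\lambda_i=\min\Bigg\{\sqrt{\frac{2\ln(2/\alpha)}{i\ln(i+1)\,\hat\sigma_{i-1}^2}},\ \frac{3}{4(1-\epsilon_\rho)}\Bigg\}.$$
Here $\hat\sigma_i^2\in(0,1]$ is a regularized running variance that converges almost surely to the variance of the draws. We treat candidates with $\epsilon_\rho\ge1$ as accepted outright.

The large early bets allow a class to miss its target by a fixed amount. The small late bets let the other classes use up almost all of their spare room.

**Theorem 4.1.** *Fix $r$, $\alpha\in(0,1)$, $M\ge2$ and $\eta>0$. In an AT query, run this test at level $\alpha$ in each of $r$ classes, on $M$ equally spaced score quantiles, abandoning a candidate after $k$ draws. For every sufficiently large $k$, there is a dataset on which the overall target is missed with probability at least $1-(1-T\alpha)^r-\eta$.*

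A guarantee for all $k$ therefore requires $\alpha\le\ln\frac1{1-\delta}\big/(Tr)$. The split in [1] is essentially tight for the test used there.

### 4.2 PT Queries

A PT query requires that at least a fraction $T$ of the returned records be positive. Overall precision weights each part by the number of records it returns, so a part that wrongly accepts a low threshold also gains weight. No choice of test prevents this.

**Theorem 4.2.** *Let $A$ be any algorithm that makes at most $k$ oracle calls on a part. Suppose that, for some proxy scores and all labels positive, $A$ returns at least $m$ records with probability at least $p$. Let $\gamma\in(0,T)$ and $m\ge2rk/\gamma$. Run $A$ independently on $r$ parts with these scores. For some labeling, the union of the outputs has precision below $T$ with probability at least*
$$\Big(1-\big(1-p\,(T-\gamma)^k\big)^r\Big)\Big(1-e^{-\gamma^2m/2}\Big).$$

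Suppose $A$ returns a constant fraction of an all-positive part with probability $p$, however large the part is. Letting $m\to\infty$ and then $\gamma\to0$, an overall failure probability of $\delta$ requires
$$k\ \ge\ \frac{\ln(pr)-\ln\ln\frac1{1-\delta}}{\ln(1/T)}.$$
This is the same growth in $r$ that the union bound pays.

## 5 Parameter Setting

**Stake, $s$.** A stake $s$ is tuned to candidates of load $1-s$. For small $s$ and sampling with replacement, the wealth grows only at loads below about $1-s/2$. A smaller stake therefore certifies thresholds closer to the target, but needs more draws on easy ones. This is the price of a fixed stake, since the bets of [1] eventually certify every load below 1.

**Level, $\alpha$.** For stakes in $[s_-,s_+]$, let $\kappa=2s_+/s_-$. By Theorem 3.5 and Proposition 3.7(b), the level
$$\alpha=\max\Big\{\min\{\delta,\delta_\kappa\},\ \frac{\delta}{\kappa+2}\Big\}$$
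is safe for every $\delta$ and every $r$. The correction can thus be set by the range of the stakes, regardless of the number of parts.

## 6 Related Work

**Cascades with Guarantees.** SUPG [5] introduced PT and RT queries with asymptotic guarantees. BARGAIN [1] and PAC labeling [6] give finite-sample guarantees, and ACTIS [7] tunes two thresholds for joint precision and recall. The scan of Sec. 2.2 is fixed-sequence testing, as in [1, 7, 8]. The cascades that calibrate per class or per worker [1, 2] use a union bound.

Our fixed-stake test is Wald's, as is the idea of bounding acceptance probabilities through powers of the likelihood ratio [4]. Lemma 3.3 adds a two-piece bound that is uniform over tolerances. The proof of Theorem 4.1 uses the fact that BARGAIN's wealth vanishes under the null, which Wang, Agrawal and Ramdas [9] establish for a broad class of strategies.

**Stratified Inference.** Wright [10] adds per-stratum confidence bounds after a multiplicity correction. Spertus, Sridhar and Stark [11] study sequential sums of per-stratum bounds, and sharper tests that multiply wealth across strata. Joint tests of the latter kind also avoid a union bound, but they combine evidence from all strata before deciding. Our parts commit to their thresholds alone.

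**Quantiles of Sums.** Subadditivity of upper quantiles is known for weighted sums of symmetric log-concave variables [12], and asymptotically for regularly varying tails with finite mean [13]. The case $\kappa=1$ of Theorem 3.1 is close to classical results. Increasing hazard rates are preserved by convolution [14], and the tails of weighted sums of gamma variables are well understood [15, 16, 17]. We regard $\kappa>1$ as the new case, and it is the one our betting tests need. Proposition 3.7 applies two standard arguments, from ruin theory [18] and conditional value-at-risk [19], to our tail bound.

## 7 Conclusion

We studied when the guarantees of separately calibrated cascades combine without loss. They do for accuracy and recall targets under binomial or fixed-stake tests, at commonly used failure probabilities. They do not for precision targets, or for the shrinking bets of [1]. Our constants are exact for regular variables and for binomial tests. For fixed-stake tests, the largest admissible $\delta$ lies between $1/9$ and $\delta_1$, since the rule of Sec. 3.1 has stake 1. We leave its exact value, and an empirical comparison of fixed and shrinking stakes, to future work.

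## References

1. S. Zeighami, S. Shankar, A. Parameswaran. Cut Costs, Not Accuracy: LLM-Powered Data Processing with Guarantees. arXiv:2509.02896, 2025.
2. P. Liskowski, K. Schmaus. Streaming Model Cascades for Semantic SQL. arXiv:2604.00660, 2026.
3. I. Waudby-Smith, A. Ramdas. Estimating means of bounded random variables by betting. *JRSS B*, 2024.
4. A. Wald. *Sequential Analysis*. Wiley, 1947.
5. D. Kang, E. Gan, P. Bailis, T. Hashimoto, M. Zaharia. Approximate selection with guarantees using proxies. *PVLDB*, 2020.
6. E. Candès, A. Ilyas, T. Zrnic. Probably Approximately Correct Labels. arXiv:2506.10908, 2025.
7. N. Marchant, R. Borovica-Gajic, B. Rubinstein, O. Ohrimenko. ACTIS: Adaptive Cascade Tuning for Semantic Filters with Statistical Guarantees. arXiv:2611.35595, 2026.
8. A. Angelopoulos, S. Bates, E. Candès, M. Jordan, L. Lei. Learn then Test. arXiv:2110.01052, 2021.
9. H. Wang, S. Agrawal, A. Ramdas. Almost sure null bankruptcy of testing-by-betting strategies. arXiv:2602.08888, 2026.
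10. T. Wright. *Exact Confidence Bounds when Sampling from Small Finite Universes*. Springer, 1991.
11. J. Spertus, M. Sridhar, P. Stark. Sequential stratified inference for the mean. arXiv:2409.06680, 2024.
12. R. Ibragimov. Portfolio diversification and value at risk under thick-tailedness. *Quantitative Finance*, 2009.
13. J. Daníelsson, B. Jorgensen, G. Samorodnitsky, M. Sarma, C. de Vries. Fat tails, VaR and subadditivity. *J. Econometrics*, 2013.
14. R. Barlow, A. Marshall, F. Proschan. Properties of probability distributions with monotone hazard rate. *Ann. Math. Statist.*, 1963.
15. M. Bock, P. Diaconis, F. Huffer, M. Perlman. Inequalities for linear combinations of gamma random variables. *Canad. J. Statist.*, 1987.
16. G. Székely, N. Bakirov. Extremal probabilities for Gaussian quadratic forms. *Probab. Theory Related Fields*, 2003.
17. Y. Yu. On the unique crossing conjecture of Diaconis and Perlman on convolutions of gamma random variables. *Ann. Appl. Probab.*, 2017.
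18. S. Asmussen, H. Albrecher. *Ruin Probabilities*. World Scientific, 2010.
19. R. T. Rockafellar, S. Uryasev. Optimization of conditional value-at-risk. *J. Risk*, 2000.

## A Proofs

### A.1 Sums of Regular Variables

Let $\ell=L/\kappa$, and let $W,W'$ be independent with tail $\Phi$. The hazard rate of $W$ is $0$ below $-\ell$, $\kappa$ on $(-\ell,0)$, and $1$ above $0$.

With probability $\delta$, $W$ is distributed as $E$. Otherwise it is distributed as $-U$, where $U$ has density $e^{\kappa u}/G$ on $[0,\ell]$ and $G=\int_0^\ell e^{\kappa u}\,du$. Define the entire function
$$\Lambda(w)=\mathbb E\,e^{-wU}=\frac{e^{(\kappa-w)\ell}-1}{(\kappa-w)\,G}.$$
The left side of (3) is $\Lambda(1)$. Decreasing $\ell$ amounts to conditioning $U$ on being small. So for each $w>0$, $\Lambda(w)$ increases strictly and continuously from $0$ to $1$ as $\delta$ goes from $0$ to $1$. In particular, $\delta_\kappa$ is well defined.

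Splitting on the signs of $W$ and $W'$ gives, for $w>0$ and $y\ge0$,
$$\mathbb P(W+wW'>y)=\delta(1-\delta)\big(e^{-y}\Lambda(w)+e^{-y/w}\Lambda(1/w)\big)+\delta^2\,\mathbb P(E+wE'>y). \tag{6}$$

**Lemma A.1.** *If $\delta\le\delta_\kappa$, then $\Lambda(w)+\Lambda(1/w)\le1$ for all $w>0$. Consequently, $\mathbb P(W+wW'>0)\le\delta$.*

*Proof.* The second claim follows from the first and (6). By monotonicity we may assume $\delta=\delta_\kappa$, so that $\Lambda(1)=1/2$. For every $b>0$, the function
$$Q(w)=\frac{b+w}{b+2w+bw^2}$$
satisfies $Q(w)+Q(1/w)=1$, $Q(0)=1$, $Q(1)=1/2$ and $Q'(1)=-b/(2b+2)$. We choose $b$ so that $Q'(1)=\Lambda'(1)$, and show that $\Lambda\le Q$ on $[0,\infty)$.

Let $\mu=-\Lambda'(1)=\mathbb E[Ue^{-U}]$. Jensen's inequality for the concave function $v\ln(1/v)$, applied to $v=e^{-U}$, gives $0<\mu\le(\ln2)/2$. The required value is therefore
$$b=\frac{2\mu}{1-2\mu}\le\frac{\ln2}{1-\ln2}<2.3.$$

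We next show that $G>b$. Let $V$ have density $e^u/G$ on $[0,\ln(1+G)]$. On $[0,\ell]$, the density of $U$ is at least that of $V$, so $U$ is stochastically at most $V$. Hence
$$\tfrac12=\mathbb E\,e^{-U}\ge\mathbb E\,e^{-V}=\frac{\ln(1+G)}{G}.$$
The right side decreases in $G$ and exceeds $1/2$ at $G=2.3$. Thus $G>2.3>b$.

Now define $J(w)=\Lambda(w)(b+2w+bw^2)-(b+w)$ and
$$H(w)=G(\kappa-w)J(w)=\big(e^{(\kappa-w)\ell}-1\big)(b+2w+bw^2)-G(\kappa-w)(b+w).$$
We count the real zeros of $H$ with multiplicity.

- $H'''$ is an exponential times a nonzero quadratic. By Rolle's theorem, $H$ has at most five zeros.
- $H\to+\infty$ as $w\to-\infty$, and $H\sim(G-b)w^2$ as $w\to+\infty$. So the number of zeros is even, and hence at most four.
- $J$ vanishes at $0$ and vanishes doubly at $1$. The factor $\kappa-w$ supplies a fourth zero, also when $\kappa=1$.

So the only positive zero of $J$ is at $1$, and it has multiplicity exactly two. For large $w$ we have $H>0$ and $\kappa-w<0$, so $J<0$. Therefore $J\le0$ on $[0,\infty)$, which says that $\Lambda\le Q$. ∎

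**Lemma A.2.** *If $\delta\le\delta_\kappa$ and $0<w\le1$, then $S=W+wW'$ is $(\kappa,\delta)$-regular.*

*Proof.* Let $\bar F(y)=\mathbb E\,\Phi(y-wW')$ be the tail of $S$, and let $h$ be its hazard rate. By Lemma A.1, $\bar F(0)\le\delta$. Define
$$C(y)=\mathbb P(wW'\ge y+\ell),\qquad \pi(y)=1-\frac{C(y)}{\bar F(y)}.$$
Both $C$ and $\bar F$ are positive and Lipschitz.

The density of $S$ is $\mathbb E[h_W(y-wW')\,\Phi(y-wW')]$, where $h_W$ is the hazard rate of $W$. On the event defining $C(y)$, the two factors are $0$ and $1$ respectively. Off that event, the first factor lies in $[1,\kappa]$. So the density lies between $\bar F-C$ and $\kappa(\bar F-C)$, that is,
$$\pi\le h\le\kappa\pi\le\kappa. \tag{7}$$

*Case $w\le1/\kappa$.* On its support, $wW'$ has hazard rate at least $1/w\ge\kappa$. So for almost every $y>-(1+w)\ell$,
$$(\ln C)'\le-\kappa\le(\ln\bar F)'.$$
For smaller $y$ we have $\pi=0$. Hence $\pi$ is nondecreasing. By (7), $h\ge\pi(0)$ to the right of $0$ and $h\le\kappa\pi(0)$ to the left. Also $\pi(0)>0$, since $\mathbb P(wW'<\ell)>0$. Integrating $h$ from $0$ gives $\bar F(y)\le\Phi(\pi(0)\,y)$ for all $y$.

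*Case $w>1/\kappa$.* We show that $\bar F(y)\le\Phi((1-\delta)y)$. For $y\ge0$, use (6), Lemma A.1 and $\mathbb P(E+wE'>y)\le(1+y)e^{-y}$ to get
$$\bar F(y)\le\delta(1-\delta)e^{-y}+\delta^2(1+y)e^{-y}=\delta e^{-y}(1+\delta y)\le\delta e^{-(1-\delta)y}.$$
For $-\ell\le y\le0$, the bound $h\le\kappa$ gives $\bar F(y)\le\delta e^{-\kappa y}=e^{-\kappa(y+\ell)}$. Therefore
$$C(y)=\delta e^{-(y+\ell)/w}\ge\delta e^{-\kappa(y+\ell)}\ge\delta\bar F(y).$$
For $y<-\ell$ we have $C(y)\ge\delta\ge\delta\bar F(y)$ as well. So $\pi\le1-\delta$ on $(-\infty,0]$, and (7) gives $h\le\kappa(1-\delta)$ there. Integrating from $0$ completes the proof. ∎

*Proof of Theorem 3.1.* We use induction on the number of terms. Suppose the partial sum $S$ is regular with scale $a$, and the next term $Y$ is conditionally regular with scale $a'$. Then
$$\mathbb P(S+Y>y)\le\mathbb E\,\Phi\big((y-S)/a'\big)\le\mathbb P(aW+a'W'>y),$$
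because the integrand is nondecreasing in $S$, and $S$ is stochastically at most $aW$. The variable $aW+a'W'$ is regular by Lemma A.2, after dividing by the larger scale.

If $\delta>\delta_\kappa$, then $\Lambda(1)>1/2$, and (6) gives $\mathbb P(W+W'>0)>\delta$. ∎

### A.2 Tests and Threshold Selection

*Proof of Lemma 3.2.* At loss $x$, the acceptance probability is $P(x)=\mathbb P(\mathrm{Bin}(k,x)\le c)$, where $c<k$. This is the tail of the $\mathrm{Beta}(c+1,k-c)$ distribution. That distribution has a log-concave density, so $P$ is log-concave.

Let $P(q)=\delta$, so that $q\le\epsilon$, and let $\lambda=-(\ln P)'(q)>0$. The tangent to $\ln P$ at $q$ gives
$$P(x)\le\delta e^{-\lambda(x-q)}\le\delta e^{-\lambda\epsilon(z-1)}.$$
Take $a=1/(\lambda\epsilon)$. Since $P(0)=1$, the same bound shows that $\Phi(-1/a)=1$. ∎

**Lemma A.3.** *Let $0<\epsilon'\le1/2$, $0<\sigma\le1$ and $Z\sim\mathrm{Bernoulli}(p)$. Put $F=1+\sigma(\epsilon'-Z)/(1-\epsilon')$.*

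*(a) If $u\ge0$ and $p\ge\epsilon'(1+\sigma u)$, then $\mathbb E F^{1+u}\le1$.*

*(b) If $0\le u<1$ and $p\ge\epsilon'(1-\sigma u/2)$, then $\mathbb E F^{1-u}\le1$.*

*Proof.* Both expectations decrease in $p$, so we may assume equality in the hypotheses. Write $\mathbb E_0$ for expectation when $p=\epsilon'$, so that $\mathbb E_0F=1$. Checking both values of $Z$ shows that the law with $p=\epsilon'(1+\sigma v)$ has density $1-v(F-1)$ with respect to the law with $p=\epsilon'$.

(a) Take $v=u$. Since $1-u(F-1)\le e^{-u(F-1)}$ and $F^u\le e^{u(F-1)}$,
$$\mathbb EF^{1+u}=\mathbb E_0\big[(1-u(F-1))\,F^u\cdot F\big]\le\mathbb E_0F=1.$$

(b) Take $v=-u/2$. Then $\mathbb EF^{1-u}=\mathbb E_0\,g(F)$, where
$$g(t)=(1-\tfrac u2)\,t^{1-u}+\tfrac u2\,t^{2-u}.$$
With $\beta=u(1-u)(1-u/2)\ge0$, we have for all $t>0$
$$g''(t)=\beta\,t^{-1-u}(t-1)\le\beta\,(t-1).$$
So $g(t)-\beta(t-1)^3/6$ is concave on $[0,\infty)$. By Jensen's inequality,
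$$\mathbb E_0\,g(F)\le1+\tfrac\beta6\,\mathbb E_0(F-1)^3.$$
The third moment is a positive multiple of $\mathbb E_0(\epsilon'-Z)^3=\epsilon'(1-\epsilon')(2\epsilon'-1)\le0$. ∎

*Proof of Lemma 3.3.* We apply Lemma A.3 at each draw, with $\epsilon'=\epsilon_i$ and $\sigma=\nu_is_i$.

Suppose $z\ge1$, and let $u=(z-1)/s_+$. Then $\nu_i(z-1)\ge\sigma u$. By (5) and part (a), $K_t^{1+u}$ is a supermartingale. By Ville's inequality, the acceptance probability is at most $\delta^{1+u}=\Phi((z-1)/a)$.

Suppose $z<1$, and let $u=2(1-z)/s_-$. Then $\Phi((z-1)/a)=\min\{1,\delta^{1-u}\}$. If $u\ge1$, this equals 1 and there is nothing to prove. This case includes $z=0$, so $\Phi(-1/a)=1$. If $u<1$, then $\nu_i(z-1)\ge-\sigma u/2$. By (5) and part (b), $K_t^{1-u}$ is a supermartingale, and Ville's inequality gives the bound $\delta^{1-u}$. ∎

*Proof of Lemma 3.4.* For $y<-1$, the claim holds because $\Phi(y/a)=1$. Let $y\ge-1$. If the returned load exceeds $1+y$, the scan must have accepted the first candidate in the list whose load exceeds $1+y$. That candidate is not random, and its acceptance probability is at most $\Phi(y/a)$. ∎

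### A.3 Extensions

*Proof of Proposition 3.6.* Populations with $w_jx_j=0$ can be dropped. For the others, let $\hat x_j$ be the infimum of the tolerances ever certified, or $\infty$ if there are none. Put $Y_j=1-\hat x_j/x_j\le1$.

The wealth is nondecreasing in the tolerance. So for $y<1$, the event $Y_j>y$ implies that $\epsilon'=\min\{1/2,\ x_j(1-y)\}$ is certified. Since $x_j/\epsilon'\ge1/(1-y)\ge1+y$, Lemma 3.3 bounds its probability by $\Phi(y/a)$, with $\kappa=2$. Thus $Y_j$ is $(2,\delta)$-regular. Now apply Theorem 3.1 to $\sum_jw_jx_jY_j=\sum_jw_j(x_j-\hat x_j)$. ∎

*Proof of Proposition 3.7.* Here $\Phi$ and $W$ are taken at level $\alpha$.

(a) By coupling and rescaling, we may assume that the $Y_j$ are i.i.d. copies of $W$. Let $S_t$ be their partial sums. The left side of the hypothesis equals $\mathbb E\,e^{(1-\delta)W}$, so $e^{(1-\delta)S_t}$ is a supermartingale.

Let $\tau$ be the first time that $S_t>0$. By memorylessness, $S_\tau$ is distributed as $E$ given $\tau<\infty$. Optional stopping gives
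$$1\ge\mathbb P(\tau<\infty)\,\mathbb E\,e^{(1-\delta)E}=\mathbb P(\tau<\infty)/\delta.$$

(b) Let $a_j$ be the scales, let $\bar a=\sum_ja_j$, and let $\varphi(y)=\max\{0,1+\kappa y\}$. By Markov's inequality and convexity,
$$\mathbb P\Big(\sum_jY_j>0\Big)\le\mathbb E\,\varphi\Big(\sum_jY_j/\bar a\Big)\le\sum_j\frac{a_j}{\bar a}\,\mathbb E\,\varphi(Y_j/a_j)\le\kappa\int_{-1/\kappa}^\infty\Phi(y)\,dy\le(\kappa+e-1)\alpha.\qquad∎$$

### A.4 Lower Bounds

*Proof of Theorem 4.1.* We first establish two facts about the test when the draws are i.i.d. Bernoulli$(p)$.

*Fact 1: if $0<p<\epsilon_\rho<1$, the test accepts almost surely.* We have $\hat\sigma_i^2\to p(1-p)$, so $\lambda_i$ is of order $(i\ln i)^{-1/2}$. Hence $\sum\lambda_i^2$ diverges but is $o(\sum\lambda_i)$. Every factor of the wealth is at least $1/4$, so
$$\ln K_t=(\epsilon_\rho-p)\sum_{i\le t}\lambda_i+\sum_{i\le t}\lambda_i(p-Z_i)-O\Big(\sum_{i\le t}\lambda_i^2\Big).$$
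The middle term is $o(\sum\lambda_i^2)$ by the strong law for martingales. Thus $K_t\to\infty$.

*Fact 2: if $p=\epsilon_\rho=\epsilon$, the test accepts with probability at least $T\alpha$.* Here $K_t$ is a martingale whose factors $F_i$ lie in $[1/4,1/T]$ and have conditional variance $\lambda_i^2T\epsilon$. By strong concavity of the square root on this interval, $\mathbb E[\sqrt{F_i}\mid\text{past}]\le1-c_1\lambda_i^2$ for a constant $c_1>0$.

Since $\hat\sigma_i^2\le1$, we have $\lambda_i^2\ge c_2/(i\ln(i+1))$ for a constant $c_2>0$, and this series diverges. So $\mathbb E\sqrt{K_t}\to0$, and the almost sure limit of $K_t$ is zero. The martingale stopped on reaching $1/\alpha$ is bounded by $1/(T\alpha)$. Bounded convergence then gives $1\le\mathbb P(\text{accept})/(T\alpha)$.

*The dataset.* Fix a small $\eta'>0$. By Fact 2, there is a $k_0$ such that, at $p=\epsilon_\rho=\epsilon$, the test accepts within $k_0$ draws with probability above $T\alpha-\eta'$. This probability is a polynomial in $p$. So the same bound holds at some rational $p=\epsilon+\gamma$ with $0<\gamma<\min\{\epsilon,1/(2M)\}$. Choose $\gamma'\in(0,\gamma/r)$ with $\epsilon-\gamma'$ rational.

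Give each class $n$ records, divided by score into $M$ equal blocks, so that the $i$-th candidate covers the first $i$ blocks. Spread $(\epsilon-\gamma')n$ errors evenly over the first $M-1$ blocks, and put $(\gamma+\gamma')n$ errors in the last block. Take $n>rMk/\gamma'$ such that all these counts are integers. The laws of the draws do not depend on $n$.

Each candidate $i<M$ has error rate $(\epsilon-\gamma')M/(M-1)$, which is below its tolerance $\epsilon M/i$. By Fact 1, all these candidates are accepted in all classes with probability tending to 1 as $k\to\infty$. The last candidate has error rate $\epsilon+\gamma$ and tolerance $\epsilon$. For $k\ge k_0$, its test accepts in at least one class with probability at least $1-(1-T\alpha+\eta')^r$.

When both events occur, the number of proxy errors above the chosen thresholds is at least
$$n\big(r\epsilon+\gamma-(r-1)\gamma'\big)>r\epsilon n+\gamma'n.$$
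Sampling corrects at most $rMk<\gamma'n$ of them, so the target is missed. Taking $\eta'$ small and then $k$ large proves the theorem. ∎

*Proof of Theorem 4.2.* Label each record positive independently with probability $T-\gamma$. Fix the internal randomness of $A$. On an all-positive part, $A$ queries at most $k$ records. With probability at least $(T-\gamma)^k$, all of these are positive under the random labels too, and the two runs coincide. Hence some part returns at least $m$ records with probability at least $1-(1-p(T-\gamma)^k)^r$.

Condition on the internal randomness and the observed labels of all runs, and suppose the union has $v\ge m$ records. The unqueried labels are still i.i.d. So the number of positives in the union is stochastically at most $rk+\mathrm{Bin}(v,T-\gamma)$. Since $rk\le\gamma v/2$, precision at least $T$ requires the binomial variable to reach $(T-\gamma/2)v$. By Hoeffding's inequality, this has probability at most $e^{-\gamma^2m/2}$.

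The stated bound therefore holds on average over labelings, and so for some fixed labeling. ∎
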